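\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Why Is It Hard to Rig a Benchmark? An Averaging Proof for Borda Count and Mean Win Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can climb a multi-task leaderboard by being trained on some of the tasks. Gordienko, Schollmeyer, Kreuter and Jansen showed that deciding whether it can reach first place within a budget is NP-hard under Borda count and mean win rate. Their proof translates the question into shift bribery and imports one hardness reduction for arbitrary costs and another for uniform costs. We replace the translation and both reductions with one short argument. Every dataset in our construction follows the same pattern and has the same cost. The competing models start level, and the budget can lift the target model at most to the average score. The target therefore comes first only if all models tie, and a tie is an exact cover. The same benchmark gives NP-hardness under pairwise majority.
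\end{abstract}

\section{Introduction}\label{intro}

Leaderboards condense the results of many tasks into one ranking, and developers have good reason to want its first place. One way to get there is \textit{benchmark-specific training}, in which some of the evaluation datasets are added to the training data. \citet{gordienko} formalize the choice of these datasets as a decision problem. Their main result is that this problem is NP-hard under Borda count and mean win rate (their Corollary~3.3). They add that it remains so when all datasets cost the same (their Section~4.1), which is the case on which their measure of robustness rests.

Both statements are obtained by way of elections. The problem is first identified with shift bribery under all-or-nothing prices. Hardness then comes from a reduction of \citet{efs}, which depends on some voters being too expensive to bribe. For uniform costs it comes from a separate reduction of \citet{fms}. \textbf{We ask whether one elementary argument, carried out on the benchmark itself, accounts for the whole result.}

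Our answer rests on the fact that training moves Borda points between models without changing their total. If the target can do no better than the average score, it is top-ranked only when every model has exactly that score. If, moreover, its competitors start level, it must take equally many points from each of them. Choosing datasets that achieve this is an exact cover problem.

\textbf{Contributions.} The paper has two results.

1. We give a direct proof that benchmark-specific training is NP-hard under Borda count and mean win rate, already for uniform costs and strict rankings. It uses one type of gadget, with no prohibitive prices and no dummy models. The only outside result it needs is the NP-completeness of exact cover.

2. We show that the same instances make instance-level robustness NP-hard to compute under pairwise majority as well.

\section{Related Work}\label{lit}

\textbf{Manipulation of leaderboards.} The model and the theorem studied here are due to \citet{gordienko}, and we also borrow their way of turning rankings into metric values. \citet{oyarhoseini} and \citet{fleisig} examine the manipulation of leaderboards built from pairwise preference votes. Our concern is the proof of the hardness theorem for multi-task benchmarks.

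\textbf{Hardness of shift bribery.} The closest earlier proof is that of \citet[Thm.~5.1 in the arXiv version]{efs}, who reduce exact cover by 3-sets to Borda shift bribery. Their election has three kinds of votes: one for each triple, the reversal of each of these, and two votes that rank the preferred candidate last. The last two kinds are priced above the budget. These prices are essential, since bribing either of the final two voters would make the preferred candidate a winner. \citet{bredereck} adapt the construction to obtain W[2]-hardness for several families of prices. \citet[Thm.~28]{fms} treat uniform all-or-nothing prices by a reduction from vertex cover in cubic graphs.

\textbf{Ideas we build on.} As in \citet{efs}, our competing models are the elements to be covered, opposite orders are used to cancel differences between them, and a cover produces a tie among all models. \citet[Lem.~9]{fms} observe that under uniform prices one should bribe the voters who rank the preferred candidate lowest. We do not invoke their lemma, but the same effect is what lets us do without prices. Exact cover with a fixed number of occurrences per element is a familiar starting point for bribery reductions \citep{brelsford,fitzsimmons}. What we add is a construction in which each triple lies \textit{below} the target, and the target keeps its position when the orders are reversed. The datasets that encode the triples then create the target's deficit themselves, and no dataset has to be protected from the developer.

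\section{Hardness of Benchmark Manipulation}\label{framework}

\subsection{The Training Problem}\label{setup}

\textbf{Benchmark operators.} We use the notation of \citet{gordienko}. A benchmark has a set $\mathcal{A}$ of $n$ models, a set $\mathcal{D}$ of $m$ datasets and a metric $\phi:\mathcal{A}\times\mathcal{D}\to[0,1]$. Each dataset $D$ ranks the models by decreasing metric value. Throughout, the values on any one dataset are distinct, so this ranking $\succ_D$ is strict. On each dataset, a model earns one point for every model below it. Its total is its \textit{Borda score} $b(A)$, and its \textit{mean win rate} is
\begin{equation}\label{win}
w(A):=\frac{1}{mn}\sum_{D\in\mathcal{D}}\sum_{A'\in\mathcal{A}}\mathbf{1}\{\phi(A,D)\geq\phi(A',D)\}=\frac{b(A)+m}{mn}.
\end{equation}
The operators $B_\text{Borda}$ and $B_\text{win}$ order the models by $b$ and $w$, respectively. A \textit{top element} is a model with the largest score, whether or not that score is shared.

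\textbf{Training.} Fix a target $A_1\in\mathcal{A}$ and call the other models its \textit{rivals}. Let $\phi^0$ be the metric before training. Each dataset has a cost $c_D>0$ and a maximal gain $G_D\in[0,1-\phi^0(A_1,D)]$, which is large enough to put $A_1$ first on $D$. Training on $S\subseteq\mathcal{D}$ adds $G_D$ to $\phi^0(A_1,D)$ for every $D\in S$ and changes nothing else. We denote the result by $\phi^T$. The original model also permits smaller gains. These never help under the rules considered here, because raising the target's value turns comparisons only in its favor.

\begin{definition}[\citealp{gordienko}]\label{BST}
An instance of the \textbf{Benchmark-Specific Training Problem (BST)} for an operator $B$ consists of the data above and a budget $\beta\in\mathbb{N}$. It is a yes-instance if training on some set of total cost at most $\beta$ makes $A_1$ a top element of $B(\phi^T)$.
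\end{definition}

\subsection{Forcing a Tie}\label{tie}

\textbf{Exact cover.} An instance of \textit{restricted exact cover by 3-sets} consists of a set $U=\{1,\dots,N\}$ with $N=3k$ and a family of $3k$ three-element subsets of $U$, called triples, such that every element lies in exactly three of them. Deciding whether some $k$ of the triples partition $U$ is NP-complete \citep{gonzalez}. We assume $k\geq 3$, as smaller instances can be decided by inspection. The restriction on occurrences is only a convenience: Appendix~\ref{proofs} shows that ordinary exact cover by 3-sets also suffices.

\textbf{From exact cover to a benchmark.} List the $3k$ triples together with $2k-5$ copies of $U$. This list has $5(k-1)$ entries, and every element lies in $2(k-1)$ of them. The rivals are the elements of $U$, so $n=N+1$. For every entry $X$, create two datasets with the ranking
\begin{equation}\label{gadget}
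U\setminus X\ \succ\ A_1\ \succ\ X.
\end{equation}
In the first, the blocks $U\setminus X$ and $X$ are each in increasing order, and in the second they are each in decreasing order. All costs are $1$ and the budget is $k$.

To realize these rankings, give the metric value $j/n$ to the model that has $j$ models below it, and set $G_D=1-\phi^0(A_1,D)$. All default values are less than $1$, so training puts $A_1$ strictly first. The instance can be written down in polynomial time.

\begin{theorem}\label{main}
In this benchmark, training on at most $k$ datasets can make $A_1$ a top element under $B_\text{Borda}$, or equivalently under $B_\text{win}$, if and only if $k$ of the triples partition $U$. Hence BST is NP-hard under both operators, even with uniform costs and strict rankings.\footnote{All proofs are given in Appendix~\ref{proofs}.}
\end{theorem}

The proof compares three multiples of $q:=(k-1)N=k(N-3)$. The average Borda score is $5q$, the target starts with $4q$, and the budget buys at most $q$. Success thus requires a tie among all models. The rivals start level, so the chosen triples must contain each of them equally often.

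For example, let $U$ be the cells of a $3\times 3$ grid, and take as triples the rows, the columns and three parallel wrap-around diagonals. The benchmark has $10$ models and $20$ datasets. The target has $72$ points and each rival has $92$. Training on one dataset for each row takes two points from every rival and leaves all ten models with $90$.

\subsection{Returning to Bribery}\label{bribe}

Theorem~\ref{main} makes no use of elections, but it can be carried over to them. In \textit{shift bribery with all-or-nothing prices}, paying $c_D$ allows one to move $A_1$ upward by any number of positions in the ranking of voter $D$. An operator is \textit{ordinal} if it depends only on the rankings, and \textit{monotone} if such moves never lower $A_1$ in its output. For completeness, we record the identification of the two problems.

\begin{proposition}[\citealp{gordienko}]\label{iso}
For a monotone ordinal operator, BST and shift bribery with all-or-nothing prices have the same answer on the same rankings, costs and budget. Every profile of strict rankings arises from a BST instance.
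\end{proposition}

Together with Theorem~\ref{main}, this recovers the NP-hardness of Borda shift bribery \citep{efs}, including the case of uniform all-or-nothing prices \citep{fms}.

\section{Hardness of Instance-Level Robustness}\label{robust}

The \textit{instance-level robustness} of \citet{gordienko} is the least size of a training set $S$ that brings $A_1$ to the top. We write $k_\text{Borda}$ and $k_\text{win}$ for its values under the two operators above. Under \textit{pairwise majority}, the goal is for $A_1$ to be a weak Condorcet winner, that is, to rank above each rival on at least $\lceil m/2\rceil$ datasets. The least size of a set that achieves this is $k_\text{maj}$.

\begin{corollary}\label{maj}
In the benchmark of Section~\ref{tie}, each of $k_\text{Borda}$, $k_\text{win}$ and $k_\text{maj}$ is at most $k$ if and only if $k$ of the triples partition $U$. All three are therefore NP-hard to compute.
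\end{corollary}

\citet[Sec.~4.5]{gordienko} state the hardness for pairwise majority without proof. Apart from the treatment of an exact half, that problem is the lobbying problem of \citet{christian}, whose hardness is known. The corollary shows that it needs no construction of its own.

\section{Discussion}\label{disc}

In our benchmark, all useful datasets cost the same and earn the target the same number of points. The difficulty lies entirely in deciding from whom those points are taken. Conservation of points turns this decision into exact cover, and we never have to compute a rival's total score.

The reduction of \citet{efs} is itself short. Measured against it alone, our saving is in ingredients more than in length, as one pattern and one cost replace three kinds of votes and two price levels. The larger saving concerns the full result: the same argument covers uniform costs, so neither the second reduction nor the translation to bribery is needed. Like the original theorem, ours is a worst-case statement and does not say that any existing leaderboard is difficult to manipulate.

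\appendix
\section{Appendix}\label{app}
\subsection{Proofs}\label{proofs}

\begin{theorem}[Theorem~\ref{main}]
In the benchmark of Section~\ref{tie}, training on at most $k$ datasets can make $A_1$ a top element under $B_\text{Borda}$, or equivalently under $B_\text{win}$, if and only if $k$ of the triples partition $U$. Hence BST is NP-hard under both operators, even with uniform costs and strict rankings.
\end{theorem}

\begin{proof}
By \eqref{win}, it suffices to consider Borda scores. Recall that $q=(k-1)N=k(N-3)$.

\textit{The rivals start level.} In \eqref{gadget}, the lower block receives the points $0,\dots,|X|-1$ and the upper block the points $|X|+1,\dots,N$. From the two datasets of $X$ together, a rival thus earns $|X|-1$ points if it lies in $X$, and $N+2$ more if it does not. All rivals lie in equally many entries, so their scores agree.

\textit{The target starts $q$ below the average.} Each of the $10(k-1)$ datasets awards $N/2$ points per model on average, so the average score is $5q$, both before and after training. The target is above each of its $N$ rivals on $4(k-1)$ datasets, so it starts with $4q$.

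\textit{Success means an exact cover.} Training on a dataset of $X$ transfers one point to the target from each rival outside $X$. This is $N-3$ points if $X$ is a triple and none if $X=U$.

If $k$ triples partition $U$, train on one dataset of each. Every rival loses $k-1$ points, so the rivals stay level, while the target gains $q$ and reaches the average. All models tie, and $A_1$ is a top element.

Conversely, suppose that training on $S$ with $|S|\leq k$ makes $A_1$ a top element. Its score is then at least the average, so it has gained at least $q=k(N-3)$. Hence $S$ consists of $k$ datasets of triples, and the gain is exactly $q$. The largest score now equals the average, so all models tie. As the rivals started level, each has lost $q/N=k-1$ points. Each element of $U$ therefore lies in exactly one of the $k$ chosen triples, counted with multiplicity, and these triples partition $U$.
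\end{proof}

\paragraph{Unrestricted exact cover.}
One can also start from $t$ arbitrary triples in a set $U$ of size $N=3k$ with $k\geq4$, which is the ordinary NP-complete problem of exact cover by 3-sets \citep{garey}. Split $U$ into three parts of size $k$, and list the triples, their complements and $k-1$ copies of each part. There are $\ell=2t+3(k-1)$ entries and every element lies in $r=t+k-1$ of them. Under \eqref{gadget}, the rivals again start level, and the target starts $\ell N-2rN=q$ below the average. Every entry other than a triple has at least four elements, so training on one of its datasets yields fewer than $N-3$ points. The last two paragraphs of the proof then apply unchanged.

\begin{proposition}[Proposition~\ref{iso}]
For a monotone ordinal operator, BST and shift bribery with all-or-nothing prices have the same answer on the same rankings, costs and budget. Every profile of strict rankings arises from a BST instance.
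\end{proposition}

\begin{proof}
We condense the argument of \citet{gordienko}. Training on $S$ is the bribery that moves $A_1$ to the top in every ranking of $S$, and this bribery costs at most $\sum_{D\in S}c_D$. Conversely, a successful bribery that changes the rankings in $S$ costs $\sum_{D\in S}c_D$. By monotonicity, it stays successful when $A_1$ is moved on to the top of these rankings, which is the effect of training on $S$. Finally, the metric values $j/n$ and the gains of Section~\ref{tie} realize any profile of strict rankings.
\end{proof}

\begin{corollary}[Corollary~\ref{maj}]
In the benchmark of Section~\ref{tie}, each of $k_\text{Borda}$, $k_\text{win}$ and $k_\text{maj}$ is at most $k$ if and only if $k$ of the triples partition $U$. All three are therefore NP-hard to compute.
\end{corollary}

\begin{proof}
For $k_\text{Borda}$ and $k_\text{win}$, this is Theorem~\ref{main}. Under pairwise majority, the target is above each rival on $4(k-1)$ datasets and needs $m/2=5(k-1)$. It succeeds precisely when it overtakes each rival at least $k-1$ times, and training on one dataset for each triple of an exact cover achieves this. Conversely, success requires at least $(k-1)N=k(N-3)$ overtakings in total. With at most $k$ datasets, this forces $k$ datasets of triples and exactly $k-1$ overtakings of every rival. Each element then lies in exactly one chosen triple.
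\end{proof}

\end{document}
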